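# The Price of an Untrusted Server in Private Federated Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative protocols for private federated Canonical Correlation Analysis (CCA) add noise to every matrix–vector product, so their privacy cost grows with the condition number. We show that a polynomial dependence on the condition number is unavoidable, and we find its exponent in high dimension. Two clients each hold $n$ Gaussian records, with possibly different covariances. Each view has dimension at most $d$ and a pooled covariance with spectrum in $[1/\kappa,1]$. The entire transcript must be $(\varepsilon,\delta)$-differentially private, where $\varepsilon\le1$ and $0<\delta\le(\varepsilon/d)^3$. For $\kappa$ between a large constant and $d^{2/3}$, finding the top canonical pair to a fixed accuracy takes $n=\tilde\Theta(d\kappa^{1/4}/\varepsilon)$ records. The lower bound allows any number of rounds and any message length, and remains $\tilde\Omega(d^{7/6}/\varepsilon)$ for larger $\kappa$. A trusted server needs only $O(d\log\kappa/\varepsilon)$ records. Removing trust therefore costs a polynomial factor, even with two clients.

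## 1 INTRODUCTION

CCA finds the most correlated linear features of two views $x$ and $y$. In horizontal federated learning, the records are divided among clients who do not trust the server. The FedCCA-DP protocol of Luo et al. (2026) handles this setting with a truncated von Neumann series and noisy matrix–vector products. Its noise scale grows as $\sqrt Q$ with the number $Q$ of products. Luo et al. rescale the data so that the regularized covariances have condition number below two. For ill-conditioned views, even accelerated solvers use about $\sqrt\kappa$ products. We ask whether the resulting privacy cost belongs to the method or to the problem.

To formalize the question, let client $i\in\{1,2\}$ hold $n$ independent records $z=(x,y)\sim N(0,\Sigma_i)$, where $\Sigma_i\succ0$. Let $C_{xx},C_{xy},C_{yy}$ be the blocks of $C=(\Sigma_1+\Sigma_2)/2$. The top canonical correlation is

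$$\rho=\max\ \phi^\top C_{xy}\psi\quad\text{subject to}\quad \phi^\top C_{xx}\phi\le1,\quad \psi^\top C_{yy}\psi\le1. \tag{1}$$

One might expect conditioning to be nearly free. A trusted server pays only a logarithm for it, and in many estimation problems distrusting the server costs the square root of the number of clients. With two clients that would be a constant. We prove that this expectation fails for CCA.

Our contributions are threefold:

- **A lower bound for all protocols.** For $\varepsilon\le1$, $\delta\le(\varepsilon/d)^3$ and large $d,\kappa$, every private protocol needs $\tilde\Omega(d\min\{\kappa^{1/4},d^{1/6}\}/\varepsilon)$ records. This holds even if $y$ is scalar, $\rho\ge0.99$, and the goal is only to reach correlation $0.2$.
- **A matching protocol and a separation.** For fixed accuracy, $\tilde O(d\kappa^{1/4}/\varepsilon)$ records suffice, which matches the lower bound for $\kappa\le d^{2/3}$. A trusted server needs only $\tilde O(d/\varepsilon)$.
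- **A way to bound leakage under approximate privacy.** We hide two subspaces inside Gaussian covariances so that a private protocol reveals only $\tilde O(\varepsilon^2n^2/d+1)$ nats about them, given their common vector. The bound has no polynomial factor in $\kappa$.

## 2 RELATED WORK

**CCA solvers.** Ge et al. (2016) and Allen-Zhu and Li (2017) obtain a $\sqrt\kappa$ dependence through accelerated inner solves. Jain et al. (2018) show that acceleration tolerates covariance-shaped noise in regression. Related non-private lower bounds cover span-restricted distributed methods (Arjevani and Shamir, 2015), matrix–vector queries (Simchowitz et al., 2018), and one-way protocols for null vectors (Dagan et al., 2019).

**Distributed and privacy-preserving estimation.** Imtiaz and Sarwate (2019) solve distributed CCA by releasing noisy covariances. A private spectral estimate of a Gaussian covariance is available from $\tilde O(d^{3/2}/\varepsilon)$ records (Brown et al., 2023). With a trusted server, regression needs only about $d$ records regardless of conditioning (Liu et al., 2022; Brown et al., 2024).

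Federated lower bounds for convex learning, spiked PCA and parametric estimation quantify the effect of the number and sizes of clients (Lowy and Razaviyayn, 2023; Li et al., 2024; Auddy et al., 2026b). Chen et al. (2025) study ill-conditioned regression under central and local privacy. Separations between two-party and central privacy are known for inner products (McGregor et al., 2010; Haitner et al., 2022), where each record is split between the parties. Auddy et al. (2026a) study regression in that vertical setting.

**Our contribution.** To our knowledge, this is the first polynomial separation between central and two-client privacy for horizontally partitioned Gaussian CCA or regression. McGregor et al. (2010) introduced the use of information cost for two-party privacy. Lemma 7 is a form of the score attack (Cai et al., 2023). Appendix C adapts the density restoration of Göös et al. (2017) to real subspaces. Its progress argument is in the spirit of Simchowitz et al. (2018), and Lemma 11 is related to the sampling theorem of Klartag and Regev (2011). The upper bounds combine existing tools, cited where they are used.

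## 3 PRELIMINARIES

**Instances.** The class $\mathcal P(d,\kappa)$ consists of the pairs $(\Sigma_1,\Sigma_2)$ with $d_x,d_y\le d$ and $\kappa^{-1}I\preceq C_{xx},C_{yy}\preceq I$. A pair $(\phi,\psi)$ is *feasible* if it satisfies the constraints in (1). Its *value* is $\phi^\top C_{xy}\psi$.

**Protocols.** A protocol exchanges finitely many messages from finite alphabets, with no bound on their number or size. Real messages are rounded to arbitrarily fine grids. Earlier messages determine the next speaker, who may also use its own records and coins. The clients have no hidden channel or shared secret. The server has no data and sees everything, so its messages can be attributed to client 1. The output is a function of the transcript $\Pi$.

A protocol is *private* if $\Pi$ is $(\varepsilon,\delta)$-differentially private under replacement of one record, for all datasets. Throughout, $0<\varepsilon\le1$. Every protocol has the rectangle property: $\Pr[\Pi=\pi]$ is a function of client 1's input times a function of client 2's input.

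**Notation.** The letters $c,K$ denote small and large absolute constants, which may change between occurrences. Logarithms are natural. Tildes hide polylogarithmic factors in $d,\kappa,1/\varepsilon,1/\delta$. Uniform measure on the unit sphere is $\sigma$, and on the unit sphere of a subspace $E$ it is $\sigma_E$.

**Three standard inequalities.**

1. The singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, lie in $\sqrt N\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
2. For $\ell\ge3$, Haar measure on $SO(\ell)$ satisfies $\operatorname{Ent}(f)\le(K/\ell)\int\|\nabla f\|^2/f$ in the Frobenius metric (Meckes, 2019).
3. If $E$ is a uniform $k$-dimensional subspace of $\mathbb R^\ell$ and $h\ge0$, then
$$\mathbb E\Big(\int h\,d\sigma_E\Big)^{\ell}\le\Big(\int h^{\ell/k}d\sigma\Big)^{k}. \tag{2}$$
This is the Busemann–Straus–Grinberg inequality for the star set with radial function $h^{1/k}$; see Dann et al. (2016, Theorem 1.2).

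## 4 METHOD

### 4.1 Accelerated updates with covariance-shaped noise

Let $\hat C$ be the pooled empirical second moment, and let $\hat B=\operatorname{diag}(\hat C_{xx},\hat C_{yy})$. Algorithm 1 runs the power method on $\hat B^{-1}\hat C$. The clients answer with Gaussian noise whose pooled covariance is proportional to $\hat B$. The accelerated inner loop does not amplify such noise.

**Algorithm 1** Server

> **Input:** tolerance $a$, loop lengths $T,m$, momentum $\beta=(2\sqrt\kappa-1)/(2\sqrt\kappa+1)$.
>
> For each $\omega\in a\mathbb Z\cap[1/2,2]$, draw $u_0\sim N(0,\frac{a^2}{10^4d}I)$. For $j=0,\dots,T-1$:
>
> 1. Set $w_{-1}=w_0=0$.
> 2. For $t=0,\dots,m-1$, set $\tilde w_t=w_t+\beta(w_t-w_{t-1})$, obtain a private estimate $g_t$ of $\hat B\tilde w_t-\hat Cu_j$, and set $w_{t+1}=\tilde w_t-g_t/2$.
> 3. Set $u_{j+1}=w_m/\omega$.
>
> **Return** a rescaled iterate, selected privately on fresh records.

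**Theorem 1 (Upper bounds).** *Fix $\alpha\in(0,1/2]$. On every instance in $\mathcal P(d,\kappa)$, a feasible pair of value at least $\rho-\alpha$ can be found with probability at least $2/3$:*

*(a) for $0<\delta<1/2$, by a private protocol with $n=\tilde O_\alpha(d\kappa^{1/4}/\varepsilon)$, in which each client sends $\tilde O_\alpha(d\sqrt\kappa)$ numbers;*

*(b) by a trusted server whose output is $(\varepsilon,0)$-differentially private, with $n=O_\alpha(d\log(2\kappa)/\varepsilon)$.*

The proof is in Appendix A.

### 4.2 A lower bound for all protocols

**Theorem 2 (Lower bound).** *There is an absolute constant $K$ with the following property. Let $d,\kappa\ge K$ and $0\le\delta\le(\varepsilon/d)^3$. Suppose that a private protocol returns, with probability at least $2/3$, a feasible pair of value at least $0.2$ on every instance in $\mathcal P(d,\kappa)$ with $d_x=d$, $d_y=1$ and $\rho\ge0.99$. Then*

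$$n\ \ge\ \frac{d\,\min\{\kappa^{1/4},\,d^{1/6}\}}{\varepsilon\,\log^K d}.$$

**Corollary 3.** *For fixed $\alpha\in(0,1/2]$, $K\le\kappa\le d^{2/3}$ and $0<\delta\le(\varepsilon/d)^3$, the federated sample complexity of the task in Theorem 1 is $\tilde\Theta(d\kappa^{1/4}/\varepsilon)$.*

In this range, paying $\sqrt Q$ for $Q\approx\sqrt\kappa$ products is optimal, even among protocols that never compute a matrix–vector product.

### 4.3 The hard instance

Set

$$\theta=\max\Big\{\frac{10^3}{\sqrt\kappa},\Big(\frac{\log d}{d}\Big)^{1/3}\Big\},\quad \lambda=10^{-6}\theta^2,\quad s=\lceil\theta d\rceil,\quad N=d+1+s,\quad r=\lfloor N/3\rfloor .$$

Draw $v$ uniformly from the set $\mathcal C$ of unit vectors in $\mathbb R^{d+1}$ with $v_{d+1}^2\ge\theta$. Let $Z$ have $N$ independent rows with law $N(0,I-vv^\top)$. Call its first $r$ rows $A$, its last $r$ rows $B$, and the remaining rows $M$.

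Let $W=\operatorname{diag}(w_i)$, where $w_i=1$ on $A$, $w_i=0$ on $B$, and $\log\frac{w_i+\lambda}{1-w_i+\lambda}$ is affine in $i$ for $r\le i\le N-r+1$. Define

$$\Sigma_1=\frac{Z^\top WZ}{4N}+\lambda I,\qquad \Sigma_2=\frac{Z^\top (I-W)Z}{4N}+\lambda I. \tag{3}$$

The last coordinate is $y$. Client 1's distribution depends only on $(A,M)$, and client 2's only on $(M,B)$.

The shared rows $M$ matter. Without them, each covariance would have a large spectral gap, and approximate privacy would let a client reveal much more about its row space. The slowly varying weights remove that gap.

**Theorem 4 (Privacy limits leakage).** *For $d,\kappa\ge K$ and $\delta\le(\varepsilon/d)^3$, every private protocol run on (3) with $n$ records per client satisfies*

$$I(\Pi;A,B\mid v,M)\le(\varepsilon^2n^2/d+1)\log^Kd .$$

Solving CCA on (3) will reveal $v$, which lies in the kernels of both $A$ and $B$. The next theorem, which does not involve privacy, shows that this requires much information.

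**Theorem 5 (Information cost of subspace intersection).** *Let $p\ge K$, $(p^2\log p)^{1/3}\le\Gamma\le cp$ and $p\le2r\le p+\Gamma$. Let $v$ be a random unit vector in $\mathbb R^p$ with density at most $e^\Gamma$ relative to $\sigma$. Given $v$, Alice and Bob receive independent uniform subspaces $P,Q$ of codimension $r$ that contain $v$. Suppose that a protocol outputs at most $p$ unit vectors, and that with probability at least $1/2$ one of them satisfies $|\langle u,v\rangle|\ge0.9$. Then*

$$I(\Pi;P,Q\mid v)\ge cp^2/\Gamma .$$

With $p\asymp d$ and $\Gamma\asymp\theta d$, the two theorems give $\varepsilon^2n^2/d\gtrsim d/\theta$ up to logarithms. Appendices B and C prove them, and Appendix D deduces Theorem 2.

## 5 CONCLUSION

With two heterogeneous Gaussian clients and an untrusted server, ill-conditioning multiplies the sample cost of private CCA by $\kappa^{1/4}$, up to logarithms, for $K\le\kappa\le d^{2/3}$. More rounds and more bandwidth cannot remove this factor, while a trusted server can.

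**Limitations.** The bounds do not match for $\kappa>d^{2/3}$. There, up to logarithms, the complexity lies between $d^{7/6}/\varepsilon$ and $d\min\{\kappa^{1/4},\sqrt d\}/\varepsilon$. We treat one canonical pair at fixed accuracy. The lower bound uses very different client covariances, and it does not cover secure aggregation or computational privacy. The trusted algorithm in Theorem 1(b) takes exponential time.

# Supplementary Materials

## A PROOF OF THE UPPER BOUNDS

In this appendix, $a$ is a sufficiently small constant multiple of $\alpha$.

### A.1 Private selection

**Lemma 6.** *Suppose that a public list of $L$ pairs contains a feasible pair of value at least $\rho_0\ge0$. Under $(\varepsilon,0)$-privacy, one can output a feasible pair of value at least $\rho_0-\alpha$ with probability $1-\zeta$. A trusted server needs $n=O_\alpha(\log(2L/\zeta)/\varepsilon)$, and a protocol needs $L$ times as many records.*

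*Proof.* Let $X=\phi^\top x$ and $Y=\psi^\top y$ under the equal mixture of the two clients. Then $\mathbb EX^4\le6(\mathbb EX^2)^2$, and likewise for $Y$. Let $\bar X,\bar Y$ be their clipped versions at a large level depending only on $a$. If both variances are at most 2, clipping changes each second moment and the cross moment by at most $a$. By monotonicity, $\mathbb EX^2\ge2$ implies $\mathbb E\bar X^2\ge2-a$.

Define the score

$$S=\mathbb E\bar X\bar Y-\Delta/a,\qquad \Delta=(\mathbb E\bar X^2-1)_++(\mathbb E\bar Y^2-1)_+ .$$

A feasible pair has score at least its value minus $a$. Since $\mathbb E\bar X\bar Y\le1+\Delta/2$, the condition $S\ge-1$ forces $\Delta\le4a$. Such a pair has variances at most $1+5a$ and value at least $S-a$. It therefore suffices to maximize $S$ to within $a$ and divide both vectors by $\sqrt{1+5a}$.

The empirical score has sensitivity $O_\alpha(1/n)$. Hoeffding's inequality and the exponential mechanism (McSherry and Talwar, 2007) give the trusted bound. In a protocol, each client releases its $3L$ clipped moments with Laplace noise. □

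Feasible vectors have norm at most $\sqrt\kappa$. Take an $a$-net of that ball in each view. Shrinking an optimal pair by $1-a$ and rounding to the net gives a feasible pair of value $\rho-O(a)$. Lemma 6 now proves Theorem 1(b).

### A.2 Private products

We use the mean estimator of Brown et al. (2023, Algorithm 1). Let $\varepsilon_0\le1$, $\delta_0\le\varepsilon_0/10$, $\lambda_0\ge1$ and $n\ge K\lambda_0\log(1/\delta_0)/\varepsilon_0$. The estimator is $(\varepsilon_0,\delta_0)$-private on all inputs $g_1,\dots,g_{2n}$. Put

$$S=\frac1{2n}\sum_{i\le n}(g_i-g_{i+n})(g_i-g_{i+n})^\top .$$

If $S\succ0$ and $\|S^{-1/2}(g_i-g_j)\|^2\le\lambda_0$ for all $i,j$, it returns the empirical mean plus $N(0,\gamma^2S)$ noise. Here $\gamma^2=O(\lambda_0\log(1/\delta_0)/(\varepsilon_0n)^2)$ does not depend on the data. If the estimator declines to answer, the client sends zero.

Given a query $q$, a client applies this to the points $x_i(q^\top z_i\pm\tau)$, pairing the two signs. Their mean is $\frac1n\sum_i x_iz_i^\top q$, and $S=\frac{2\tau^2}n\sum_i x_ix_i^\top$. The $y$ view is treated in the same way.

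With probability $0.99$, each client's empirical second moment lies between $(1-a)\Sigma_i$ and $(1+a)\Sigma_i$, and every record has squared Mahalanobis norm $O(d+\log n)$. On this event the hypothesis above holds with $\lambda_0=O(d+\log n)$, provided that

$$|q^\top z_i|\le\tau\quad\text{for every record}. \tag{4}$$

The server queries $(\tilde w_x,0)-u$ in the first view and $(0,\tilde w_y)-u$ in the second, then averages the clients' answers. Under (4), it receives

$$g=\hat B\tilde w-\hat Cu+N(0,\nu^2\hat B),\qquad \nu=\gamma\tau. \tag{5}$$

Each record affects two input points. By group privacy and advanced composition, $Q$ queries are $(\varepsilon,\delta)$-private with $\varepsilon_0=\tilde\Omega(\varepsilon/\sqrt Q)$. Hence $\nu^2=\tilde O(\tau^2dQ/(\varepsilon n)^2)$.

### A.3 Convergence

We first analyze the ideal run in which (5) always holds.

**Inner loop.** Let $e_t$ be the component of $\hat B^{1/2}(w_t-\hat B^{-1}\hat Cu)$ along an eigenvector of $\hat B/2$ with eigenvalue $\mu\in[1/(4\kappa),1]$. Then

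$$e_{t+1}=b_1e_t-b_2e_{t-1}+N(0,\nu^2\mu^2),\qquad b_1=(1-\mu)(1+\beta),\quad b_2=(1-\mu)\beta .$$

We have $1+b_2-b_1=\mu$ and $1-b_2\ge\mu$. The variance of $e_t$ is therefore at most the stationary variance

$$\frac{\nu^2\mu^2(1+b_2)}{(1-b_2)(1+b_2-b_1)(1+b_2+b_1)}\le\nu^2 .$$

The characteristic roots are $\chi e^{\pm i\varphi}$ with $\chi=\sqrt{b_2}$. Since $e_{-1}=e_0$, the mean of $e_t$ is $e_0\chi^t\big(\cos t\varphi+(\cos\varphi-\chi)\frac{\sin t\varphi}{\sin\varphi}\big)$, with degenerate cases taken by continuity. As $0\le\cos\varphi-\chi\le1-\chi$, its size is at most

$$|e_0|\,\chi^t\big(1+t(1-\chi)\big)\le|e_0|\min\{1,(1+t)\beta^{t/2}\}.$$

**Outer loop.** Put $\bar u_j=\hat B^{1/2}u_j$ and $H=\hat B^{-1/2}\hat C\hat B^{-1/2}\succeq0$. The top eigenvalue of $H$ is $1+\hat\rho$, where $\hat\rho=\rho+O(a)$. We have shown that

$$\bar u_{j+1}=\omega^{-1}\big((I-E)H\bar u_j+\xi_j\big),$$

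where $\|E\|\le(1+m)\beta^{m/2}$ and the $\xi_j$ are independent centered Gaussians with covariance at most $\nu^2I$.

Take $T=K_\alpha\log(2d\kappa)$ and $m=K_\alpha T\sqrt\kappa$, so that $\|E\|\le a4^{-T}$ and $Q=\tilde O_\alpha(\sqrt\kappa)$. Take $\tau=K\sqrt{\log(nQ)}$. Then $n=\tilde O_\alpha(d\kappa^{1/4}/\varepsilon)$ suffices for $T\nu\sqrt{d+\log Q}\le ca$.

Consider the run with $1+\hat\rho-2a\le\omega\le1+\hat\rho-a$, and first set $E=0$. With probability $0.99$, we have $\|\bar u_0\|+\sum_j\|\xi_j\|/\omega\le2a$. The part of every iterate on eigenvalues at most $\omega$ then has norm at most $2a$.

The top component of $\bar u_T$ is a centered Gaussian with standard deviation at least $(1+a/2)^Ta/(100\sqrt{2d\kappa})\ge1000$. So with probability $0.99$ some iterate has norm at least 1. The first such iterate has norm at most 3 and Rayleigh quotient at least $1+\hat\rho-O(a)$. Since $\|H/\omega\|\le2$, restoring $E$ changes the iterates up to that time by at most $a$.

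Write this iterate as $(\phi,\psi)$, with empirical standard deviations $s_x,s_y$. Then

$$\frac{2\phi^\top\hat C_{xy}\psi}{s_x^2+s_y^2}\ge\hat\rho-O(a).$$

If $\rho\le\alpha/2$, the zero pair suffices. Otherwise $s_x,s_y\in[ca,4]$, and the correlation of the pair is at least $\rho-O(a)$. Rescaling each view by a grid of $O_\alpha(1)$ scalars therefore produces a feasible pair of value $\rho-O(a)$. Apply Lemma 6 to all rescaled iterates and the zero pair.

**The real run.** With probability $0.99$, every ideal query up to the good iterate satisfies $q^\top\Sigma_iq\le K$. We use the generalization property of privacy (Dwork et al., 2015) to check (4).

Fix a record $z$ of client $i$. Consider the event that the real transcript contains a query with $q^\top\Sigma_iq\le K$ and $|q^\top z|>\tau$. Comparing with a run in which $z$ is replaced by an independent copy bounds its probability by $2e^\varepsilon Qe^{-\tau^2/2K}+\delta$. We may assume $\delta\le10^{-3}/n$ at logarithmic cost. A union bound over the records shows that, with probability $0.99$, no such event occurs. The real and ideal runs can then be coupled to agree up to the good iterate. This proves Theorem 1(a). □

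## B PROOF OF THE LEAKAGE BOUND

### B.1 Privacy bounds Fisher information

**Lemma 7.** *Suppose that the covariances depend smoothly on at most $Kd^2$ parameters, and that at a given point $\|\Sigma_i^{-1/2}(\partial_u\Sigma_i)\Sigma_i^{-1/2}\|_F\le b\|u\|$ for all $u$ and $i$. If $\delta\le(\varepsilon/d)^3$, the Fisher information of a private transcript at that point has trace at most $K\varepsilon^2n^2b^2$.*

*Proof.* Let $\xi$ be the score of one record $z$. Each $\langle u,\xi\rangle$ is a centered Gaussian quadratic form with variance at most $b^2\|u\|^2$. Hence $(\mathbb E\|\xi\|^6)^{1/3}\le Kd^2b^2$.

Let $h=\mathbb E[\xi\mid\Pi]$ and $X=\langle h,\xi\rangle$, so that $\mathbb EX=\mathbb E\|h\|^2$. Let $\mathbb P$ be the law of $(\Pi,z)$, and $\mathbb P'$ the product of its marginals. Replacing $z$ by an independent copy shows that these laws are $(\varepsilon,\delta)$-indistinguishable. Thus $|\mathbb P-\mathbb P'|\le(e^\varepsilon-1)\mathbb P'+\mathbb Q$, where $\mathbb Q\le\mathbb P+\mathbb P'$ has mass at most $2\delta$.

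Under $\mathbb P'$, the variable $X$ has mean zero and $\mathbb E'|X|\le b(\mathbb E\|h\|^2)^{1/2}$. Under both laws its third absolute moment is at most $\mathbb E\|\xi\|^6$. Hölder's inequality gives

$$\mathbb E\|h\|^2\le2\varepsilon b(\mathbb E\|h\|^2)^{1/2}+K\delta^{2/3}d^2b^2 ,$$

so $\mathbb E\|h\|^2\le K\varepsilon^2b^2$. The score of $\Pi$ is the sum of the $2n$ vectors $h$, and the triangle inequality finishes the proof. □

### B.2 Rotations of the rows are hidden

Condition on $v$, so that $Z$ is a standard Gaussian $N\times d$ matrix on $v^\perp$. For a set $R$ of rows, let $SO(R)$ rotate those rows. Define

$$\mathcal I(R)=I(\Pi;Z\mid\text{the }SO(R)\text{-orbit of }Z).$$

This quantity increases with $R$. Equivalently, it is $I(\Pi;O\mid Z)$ when the protocol is run on $OZ$ for an independent uniform $O\in SO(R)$.

**Lemma 8.** *If $R$ is an interval with $3\le|R|\le cd/\log d$, then $\mathcal I(R)\le K\varepsilon^2n^2/|R|$.*

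*Proof.* Since $\log(1/\lambda)\le K\log d$, both $w_i+\lambda$ and $1-w_i+\lambda$ vary by a factor of at most 2 on $R$. Let $w=\min_Rw_i$. An infinitesimal rotation $\Omega$ changes $\Sigma_1$ by $Z_R^\top(W\Omega-\Omega W)Z_R/(4N)$. We have

$$\|W\Omega-\Omega W\|_F\le(w+\lambda)\|\Omega\|_F,\qquad \frac{w+\lambda}{4N}Z_R^\top Z_R\preceq\Big(1+\frac{\|Z\|^2}{4N}\Big)\Sigma_1 .$$

The same reasoning applies to $\Sigma_2$. Lemma 7 therefore holds with $b=1+\|Z\|^2/(4N)$, and $\mathbb Eb^2\le K$. Apply the log-Sobolev inequality to each function $O\mapsto\Pr[\pi\mid OZ]$ and sum over $\pi$. □

**Lemma 9.** *Let $R$ be an interval of length $\ell\ge20$. Let $R_1$ and $R_2$ be its first and last $\lfloor\ell/4\rfloor$ rows. Then*

$$\mathcal I(R)\le4\,\mathcal I(R\setminus R_1)+2\,\mathcal I(R\setminus R_2).$$

*Proof.* Write $D$ for relative entropy, or conditional relative entropy, with respect to the uniform law. Let $x$ be a random unit vector with density $f$, lying in a random $k$-dimensional subspace $E\subset\mathbb R^\ell$. Put $h=f^{k/\ell}$. Two uses of the Gibbs variational inequality, followed by (2), give

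$$\frac k\ell D(x)=\mathbb E\log h(x)\le D(x\mid E)+\mathbb E\log\int h\,d\sigma_E\le D(x\mid E)+\frac1\ell D(E). \tag{6}$$

Now give $O\in SO(R)$ its posterior law given $(Z,\Pi)$. Let $O_1,O_2$ be its blocks of rows indexed by $R_1,R_2$, and let $o_1,o_2,\dots$ be the rows of $O_2$. Condition on $o_{<j}$ and apply (6) in their orthogonal complement. Take $x=o_j$, and let $E$ be the orthogonal complement of $o_{<j}$ and the rows of $O_1$. Since $\dim E\ge\ell/2$, convexity and the chain rule give

$$D(o_j\mid o_{<j})\le2D(o_j\mid O_1,o_{<j})+\tfrac2\ell D(O).$$

Summing over $j$ yields $D(O_2)\le2D(O\mid O_1)+\frac12D(O)$. Since $D(O)=D(O_2)+D(O\mid O_2)$,

$$D(O)\le4D(O\mid O_1)+2D(O\mid O_2).$$

Fixing $O_i$ fixes a coset of $SO(R\setminus R_i)$. Averaging over $(Z,\Pi)$ therefore proves the lemma. □

Starting from all $N$ rows, $O(\log\log d)$ levels of Lemma 9 reach intervals of length $\Theta(d/\log d)$ to which Lemma 8 applies. Consequently,

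$$\mathcal I(\text{rows of }A\text{ and }B)\le\mathcal I(\text{all rows})\le\frac{\varepsilon^2n^2}{d}\log^Kd. \tag{7}$$

### B.3 From rotations to total leakage

Inequality (7) also holds for a trusted server, and it says nothing about information on $Z^\top Z$. The next lemma uses the rectangle property. It shows that a protocol cannot reveal much about the pooled covariance without also revealing how it is split.

**Lemma 10.** *Let $A,B$ be independent standard Gaussian $r\times d$ matrices, with $d/4\le r\le d$ and $d$ large. Let $\Pi$ take finitely many values, with smooth positive likelihoods $p_\pi(A)q_\pi(B)$. Let $F_0$ be its expected squared score norm. Let $\mathcal S$ be its information about $(A,B)$ given their orbit under rotations of the $2r$ rows. Then*

$$I(\Pi;A,B)\le K(\mathcal S+1)\log d+F_0/d .$$

*Proof.* Run independent Ornstein–Uhlenbeck processes $A_t,B_t$ from $A,B$. The likelihood of $\Pi$ given $(A_t,B_t)$ is still a product, so $A_t$ and $B_t$ are independent given $\Pi$. Let $U,V$ be the scores in $A_t,B_t$, and put $F_t=\mathbb E\|U\|_F^2+\mathbb E\|V\|_F^2$. De Bruijn's identity and the contraction $F_{t+u}\le e^{-2u}F_t$ give

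$$I(\Pi;A,B)=\int_0^\infty F_t\,dt\le\frac{F_0}d+2\int_{1/d}^1F_t\,dt. \tag{8}$$

Fix $t\in[1/d,1]$. Writing $A=e^{-t}A_t+\sqrt{1-e^{-2t}}\,G$ with $G$ standard Gaussian gives $U=(e^{2t}-1)^{-1/2}\,\mathbb E[G\mid A_t,\Pi]$. By Jensen's inequality and Gaussian norm bounds,

$$\|A_t\|^2,\ \|B_t\|^2,\ t\|U\|^2,\ t\|V\|^2\le Kd$$

outside an event of probability $e^{-cd}$. All variables below have polynomially bounded moments, so this event contributes at most 1 to each expectation.

*(i) The rotational part of the score.* Put $X=UB_t^\top-A_tV^\top$ and $\mathcal V_t=\mathbb E\|X\|_F^2$. Define $\bar F_t$ as $F_t$, but for the likelihoods averaged over row rotations. Averaging commutes with the process, so $\mathcal S=\int_0^\infty(F_t-\bar F_t)\,dt$.

The gradient of an averaged likelihood is normal to the orbit. It is therefore the average of the normal parts of the original gradients. By Cauchy–Schwarz, $F_t-\bar F_t$ is at least the expected squared norm of the tangential part of $(U,V)$.

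The vector $(XB_t,-X^\top A_t)$ is tangent to the orbit. Its inner product with $(U,V)$ is $\|X\|_F^2$, and its squared norm is at most $(\|A_t\|^2+\|B_t\|^2)\|X\|_F^2$. Hence $\mathcal V_t\le Kd(F_t-\bar F_t)+1$, and

$$\int_{1/d}^1\mathcal V_t\,dt\le Kd(\mathcal S+1). \tag{9}$$

*(ii) Posterior second moments.* Let $\Delta_A=\mathbb E[A^\top A\mid\Pi]-rI$, and define $\Delta_B$ likewise. Since $A$ and $B$ are independent both unconditionally and given $\Pi$, we have $\mathbb E\langle\Delta_A,\Delta_B\rangle=0$. Gaussian integration by parts gives

$$\mathbb E[A_t^\top U\mid\Pi]=\mathbb E[A_t^\top A_t\mid\Pi]-rI=e^{-2t}\Delta_A ,$$

and similarly for $B$. By conditional independence, $\mathbb E[A_t^\top XB_t\mid\Pi]=re^{-2t}(\Delta_A-\Delta_B)$. Thus $\mathbb E\|\Delta_A-\Delta_B\|_F^2\le K(\mathcal V_t+1)$. Averaging over $t\in[1/2,1]$ and using (9),

$$\mathbb E\|\Delta_A\|_F^2+\mathbb E\|\Delta_B\|_F^2\le Kd(\mathcal S+1). \tag{10}$$

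*(iii) The two scores cannot cancel.* The product likelihoods sum to one. Differentiating this identity once in each argument gives $\mathbb E[U\otimes V\mid A_t,B_t]=0$. Therefore $\mathcal V_t=\mathbb E\|UB_t^\top\|_F^2+\mathbb E\|A_tV^\top\|_F^2$. Moreover,

$$\mathbb E\|UB_t^\top\|_F^2=\mathbb E\operatorname{tr}\big(U^\top U(rI+e^{-2t}\Delta_B)\big)\ge\frac r2\mathbb E\|U\|_F^2-\frac1{2r}\mathbb E\|U\|^2\|\Delta_B\|_F^2 .$$

Add the symmetric bound and apply (10) to get $F_t\le K\mathcal V_t/d+K(\mathcal S+1)/t$. Substituting into (8) and using (9) proves the lemma. □

**Proof of Theorem 4.** Condition on $(v,M)$. By the rectangle property, Lemma 10 applies. Since $\Sigma_1\succeq A^\top A/(4N)+\lambda I$, a perturbation $\dot A$ satisfies

$$\|\Sigma_1^{-1/2}\dot\Sigma_1\Sigma_1^{-1/2}\|_F\le(N\lambda)^{-1/2}\|\dot A\|_F\le\|\dot A\|_F ,$$

and likewise for $B$. Lemma 7 gives $F_0\le K\varepsilon^2n^2$. The average of $\mathcal S$ over $M$ is bounded by (7). □

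## C PROOF OF THE INTERSECTION BOUND

Let $k=p-r$ and $j_0=\lceil p/\Gamma\rceil$, and let $\eta\le0.01$ be a small absolute constant. Write $\mu_S$ for the uniform law on $k$-dimensional subspaces containing $S$, and $\mu=\mu_{\{0\}}$.

### C.1 Dense distributions of subspaces

Draw $P\sim\mu$. Inside $P$, independently draw a uniform unit vector $v$ and a uniform subspace $L$ of dimension $j<k$. Relative to independent uniform choices in $\mathbb R^p$, the pair $(v,L)$ has density

$$\gamma\operatorname{dist}(v,L)^{-r},\qquad\text{for a constant }\gamma\le1. \tag{11}$$

Given $(v,L)$, the law of $P$ is $\mu_{L+v}$. Both facts follow from rotation invariance and a comparison of the laws $\mathrm{Beta}(\frac{k-j}2,\frac j2)$ and $\mathrm{Beta}(\frac{p-j}2,\frac j2)$ of the squared distance.

Call a probability density $h$ relative to $\mu_S$ *dense* if $\int h\,d\mu_L\le e^{\eta p}$ for almost every $L\supset S$ of dimension $\dim S+j_0$. By averaging, the same bound holds for smaller extensions of $S$.

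**Lemma 11.** *If $\dim S\le p/100$ and $h$ is dense, then $f(v)=\int h\,d\mu_{S+v}$ satisfies $\|f\|_\infty\le e^{\eta p}$ and $\|f\|_{L^4(\sigma)}\le Ke^\Gamma$.*

*Proof.* The first bound is immediate. For the second, work in $S^\perp$, where the subspaces have dimension at least $p/3$ and codimension $r$. We claim that every set $E$ with $\sigma(E)=e^{-t}$ satisfies

$$\int_Ef\,d\sigma=\mathbb E_{P\sim h}\,\sigma_P(E)\le3e^{\Gamma-0.9t}. \tag{12}$$

Applying this to $E=\{f>y\}$ gives $\sigma(f>y)\le(3e^\Gamma/y)^{10}$, which proves the lemma.

If $t\le\Gamma$, then (12) follows from $\int f\,d\sigma=1$. If $t\ge10\eta p$, it follows from the first bound. Otherwise put $j=\lfloor\sqrt\eta\,p/t\rfloor$, so that $1\le j\le j_0$.

Fix $P$ with $\sigma_P(E)\ge e^{-t}$. Let $H$ be a symmetric operator on $P$ with $\|H\|_F=1$. Under $\sigma_P$, the form $x^\top Hx$ has mean at most $\sqrt{3/p}$, and its centered version has subexponential norm at most $K/p$. By Jensen's inequality, its mean conditional on $E$ is at most $\sqrt{3/p}+K(t+1)/p\le Kt/p$, because $t\ge\Gamma\ge\sqrt p$. So the second moment of $\sigma_P(\cdot\mid E)$ has Frobenius norm at most $Kt/p$.

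The Gram matrix $G$ of $j$ independent samples from $\sigma_P(\cdot\mid E)$ therefore satisfies $\mathbb E\|G-I\|_F^2\le Kj^2t^2/p^2\le K\eta$. Since $\operatorname{tr}(G-I)=0$, we have $\det G\ge e^{-K\eta}$ with probability at least $1/2$.

Now draw $P\sim h$ and $j$ independent uniform unit vectors in $P$. By iterating (11), their joint density relative to $\sigma^{\otimes j}$ is at most $e^{\eta p}(\det G)^{-r/2}$. Consider the event that they all lie in $E$ and $\det G\ge e^{-K\eta}$. Bounding its probability from both sides gives

$$\tfrac12\,\mathbb E_{P\sim h}\big[\sigma_P(E)^j;\ \sigma_P(E)\ge e^{-t}\big]\le e^{K\eta p-jt}.$$

By Jensen's inequality, $\mathbb E\,\sigma_P(E)\le e^{-t}+2e^{K\eta p/j-t}$. Since $\eta p/j\le2\sqrt\eta\,t$, this proves (12) for small $\eta$. □

### C.2 An augmented protocol

We may assume that each message is one bit, drawn with fresh coins, whose probability given the speaker's input and the past lies in $[1/3,2/3]$. To arrange this, send many copies of each bit, flip each with probability $1/3$, and continue from the majority. Given the intended bits and the majorities, the copies are independent of the inputs. As the number of copies grows, the majorities agree with the intended bits with probability tending to one. So the success probability falls, and the information cost rises, by arbitrarily little.

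We use three experiments:

- $\mathbb P$ is the experiment of Theorem 5.
- Under $\mathbb P_0$, the variables $v\sim\sigma$, $P\sim\mu$ and $Q\sim\mu$ are independent.
- $\mathbb P_A$ is like $\mathbb P_0$, except that $v$ is uniform in $P$.

We add announcements that the original protocol ignores. The *history* consists of the bits and these announcements. At all times, Alice has a public subspace $S_A\subset P$, and her input has conditional law $h_A\,d\mu_{S_A}$ under $\mathbb P_0$. Initially $S_A=\{0\}$ and $h_A=1$. The same definitions apply to Bob.

**The test.** Put $h_0=h_A$, and let $L$ range over the $j_0$-dimensional extensions of $S_A$. Define recursively

$$z_i=\int h_i\,d\mu_{S_A},\qquad \mathcal H_i=\Big\{L:\int h_i\,d\mu_L>e^{\eta p}z_i\Big\},\qquad h_{i+1}(P)=h_i(P)\Pr_{L\subset P}[L\notin\mathcal H_i].$$

Alice draws independent uniform extensions $L_0,L_1,\dots$ inside $P$. If some $L_i\in\mathcal H_i$, she *discloses* the first such pair $(i,L_i)$ and replaces $S_A$ by $L_i$. Otherwise she says "done", and we set $i=\infty$. Write $z=z_i$ for the realized index.

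The test has three properties.

1. A disclosure multiplies $h_A(P)$ by at most $e^{-\eta p}/z$. Saying "done" multiplies it by at most $1/z$.
2. After "done", $h_A$ is dense. Indeed, $z_\infty>0$ almost surely on this outcome, and $z_i-z_{i+1}\ge z_\infty|\mathcal H_i|$, where $|\cdot|$ is uniform measure. By Borel–Cantelli, almost every $L$ lies in only finitely many $\mathcal H_i$. Let $i\to\infty$ in the defining inequality.
3. The variable $z^{-1/2}2^{-\mathbf 1\{\text{disclosure}\}}$ has conditional $\mathbb P_0$-mean at most one, because
$$\sqrt{z_\infty}+\sum_i\frac{z_i-z_{i+1}}{2\sqrt{z_i}}\le\sqrt{z_0}=1 .$$

After each bit, its speaker repeats the test until saying "done". Call the start of the protocol, and each moment after "done", a *rest point*. Both densities are dense at rest points.

We halt if either party makes $J=\lfloor p/(7000\Gamma)\rfloor$ disclosures. Thus $\dim S_A$ and $\dim S_B$ are at most $\nu:=Jj_0\le p^2/\Gamma^2\le\Gamma/\log p$.

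**Likelihood ratios.** Put

$$a=\operatorname{dist}(v,S_A),\quad b=\operatorname{dist}(v,S_B),\quad f(v)=\int h_A\,d\mu_{S_A+v},\quad g(v)=\int h_B\,d\mu_{S_B+v}.$$

Fix $v$ and change Bob's input law from $\mu$ to $\mu_v$. This multiplies the law of the history by $\gamma b^{-r}g(v)$ for some $\gamma\le1$, and his conditional input law becomes $h_B\,d\mu_{S_B+v}/g(v)$. Both claims follow by induction. Use Bayes' rule for discrete announcements. For disclosures, use (11) in $S_B^\perp$ and note that successive distances multiply. The same holds for Alice. At any stopping time, therefore,

$$\frac{d\mathbb P}{d\mathbb P_0}\le e^\Gamma(ab)^{-r}fg\ \ \text{on }(v,\text{history}),\qquad \frac{d\mathbb P}{d\mathbb P_A}\le e^\Gamma b^{-r}g\ \ \text{on }(v,P,\text{history}). \tag{13}$$

### C.3 Proof of Theorem 5

Write $I=I(\Pi;P,Q\mid v)$, and suppose that $I<cp^2/\Gamma$.

**(i) Each batch of disclosures makes little progress.** Consider the rest point that ends the $i$-th nonempty batch, and say that the batch is Alice's. Put $p'=p-\nu-1$ and $\beta=35\Gamma/p$. Then $\frac34p'-r\ge p/5$ and $2r-p'\le3\Gamma$. On the event $\{a\le e^{-\beta}b,\ b\ge0.99\}$, it follows that

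$$(ab)^{-r}\le e^{\Gamma-\beta p/5}\,a^{-3p'/4}\,b^{-p'/4}.$$

Under $\sigma$, the distance $a$ is independent of the direction of $v$ in $S_A^\perp$, and $f$ depends only on that direction. The Beta law gives $\int a^{-p'}d\sigma\le p^\nu\le e^\Gamma$. The same holds for $b$ and $g$. By Hölder's inequality and Lemma 11,

$$\int a^{-3p'/4}b^{-p'/4}fg\,d\sigma\le\Big(\int a^{-p'}f^{4/3}d\sigma\Big)^{3/4}\Big(\int b^{-p'}g^4\,d\sigma\Big)^{1/4}\le Ke^{3\Gamma}.$$

By (13), the event has probability at most $e^{6\Gamma-\beta p/5}=e^{-\Gamma}$. There are at most $2J$ batches, and $e^{-2J\beta}\ge0.99$. By induction, with probability $1-o(1)$,

$$a,b\ge0.99\quad\text{at every rest point}. \tag{14}$$

Under (14), the first ratio in (13) is at most $e^{p/10}$ at rest points. The second is at most $e^{p/10}$ throughout Alice's tests.

**(ii) There are few disclosures.** Take the following products over Alice's bits $x$, where $\pi$ denotes the preceding bits:

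$$X=\prod\frac{\Pr(x\mid P,\pi)}{\mathbb P(x\mid v,\pi)},\qquad \Lambda=\prod\frac{\mathbb P(x\mid v,\pi)}{\mathbb P_0(x\mid\text{history})}.$$

If Alice makes her $J$-th disclosure, property 1 gives

$$h_A(P)\le e^{-\eta pJ}\,X\,\Lambda\prod_{\text{her tests}}z^{-1}. \tag{15}$$

We bound each term at that moment.

- Along the original protocol, $\log X$ is a $\mathbb P$-submartingale with final mean at most $I$. Also $\mathbb E(\log X)_-\le\mathbb EX^{-1}=1$. By Doob's inequality, $\log X\le20(I+1)$ throughout, except with probability $1/20$.
- $\Lambda$ is a $\mathbb P_0$-martingale, so it ever exceeds $e^p$ with $\mathbb P_0$-probability at most $e^{-p}$. Apply (13) at the first rest point where $\Lambda>e^p$. Under (14), such a point occurs with $\mathbb P$-probability at most $e^{-0.9p}$. One further bit at most doubles $\Lambda$.
- By property 3, the event $\prod z^{-1}>4^Je^{2p}$ has $\mathbb P_0$-probability at most $e^{-p}$. So does the event $h_A(P)<e^{-p}$, since $h_A$ is the conditional density of $P$. Neither event involves $v$, so the same bounds hold under $\mathbb P_A$. Under (14), each has $\mathbb P$-probability at most $e^{-0.9p}$.

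Outside these exceptions, (15) implies

$$J(\eta p-\log4)\le20(I+1)+4p+1 .$$

This is false when $I<cp^2/\Gamma$ and $\Gamma\le cp$ with $c$ small enough. The same argument applies to Bob. So with probability at least $0.9-o(1)$, the protocol reaches its end and (14) holds.

**(iii) The output misses $v$.** The end is a rest point. The vectors with overlap at least $0.9$ with some output have $\sigma$-measure at most $2pe^{-0.4p}$. By (13), the probability of finishing with (14) and succeeding is at most $2pe^{-0.3p}$. The total success probability is therefore at most $0.1+o(1)$, a contradiction. □

## D PROOF OF THE LOWER BOUND

### D.1 CCA reveals the planted vector

The pooled covariance of (3) is $C=Z^\top Z/(8N)+\lambda I$. With probability at least $0.98$,

$$\|Z\|\le2.5\sqrt N,\qquad \|Zu\|\ge\frac{\theta\sqrt N}8\|u\|\ \text{ for }u\perp v,\qquad \big((Z^\top Z)^+\big)_{d+1,d+1}\le\frac{100}s. \tag{16}$$

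The first two bounds follow from the singular value inequality. The third follows from Markov's inequality, since the inverse Wishart mean is $(I-vv^\top)/s$. Under (16), we have $\kappa^{-1}I\preceq C\preceq I$.

For $u$ with $u_{d+1}=1$, let $R(u)=u^\top Cu$, and let $R^*$ be the minimum of $R$. Then $\lambda\le R^*\le\lambda/v_{d+1}^2$. If $100R^*\le R(u)\le1$, the transformed records $(x,u^\top z)$ form an instance of $\mathcal P(d,\kappa)$ with $\rho^2=1-R^*/R(u)\ge0.99$.

Run the assumed protocol $O(\log d)$ times on fresh transformed records, and apply Lemma 6. With probability $1-1/d$, this gives a feasible pair $(\phi,\psi)$ of value at least $0.1$. Set $u'=u-(0.1\phi/\psi,\,0)$, leaving $u$ unchanged if $\psi=0$. Since $\psi^2R(u)\le1$,

$$\psi^2R(u')\le\psi^2R(u)-0.02+0.01\le0.99\,\psi^2R(u).$$

Start from $u=e_{d+1}$ and repeat for $O(\log d)$ stages. With overall probability at least $0.9$, (16) holds and some iterate satisfies $R(u)\le100R^*$.

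Write that iterate as $u=tv+u^\perp$. Then $\|Zu^\perp\|^2\le800N\lambda/v_{d+1}^2$. By Cauchy–Schwarz, (16) and $v_{d+1}^2\ge\theta$,

$$(u^\perp_{d+1})^2\le\frac{100}{s}\cdot\frac{800N\lambda}{\theta}\le\frac14 .$$

Hence $|tv_{d+1}|\ge1/2$. The second bound in (16) now gives $\|u^\perp\|^2\le0.052/v_{d+1}^2\le0.21\,t^2$. Therefore $|\langle u,v\rangle|\ge0.9\|u\|$.

Each record is used in only one subprotocol, so the combined protocol is private. It uses $n'=O((n+1/\varepsilon)\log^3d)$ records per client and outputs its $O(\log d)$ iterates.

### D.2 Reduction to subspace intersection

Condition on $M$. Its kernel $H$ has dimension $p=2r-s\asymp d$. Put $P=H\cap\ker A$ and $Q=H\cap\ker B$. Given $v$, these are independent uniform subspaces of codimension $r$ in $H$ that contain $v$.

Given $(M,P)$, the law of $A$ does not depend on $v$. Its restriction to $H^\perp$ is standard Gaussian. Its restriction to $H$ is the square root of an independent Wishart matrix with $p-1$ degrees of freedom, multiplied by a uniform orthonormal basis of $H\cap P^\perp$. So Alice can generate her records from $P$, and Bob can generate his from $Q$.

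Given $M$, the vector $v$ has density $\mathbf 1_{\mathcal C}/\sigma_H(\mathcal C)$ on the sphere of $H$. Integrating the density of one coordinate over $[\sqrt\theta,\sqrt{2\theta}]$ gives $\sigma(\mathcal C)\ge e^{-3\theta d}$. The law of $H$ is uniform reweighted by $\sigma_H(\mathcal C)/\sigma(\mathcal C)$. Thus $\sigma_H(\mathcal C)\ge\sigma(\mathcal C)/100$ with probability at least $0.99$. In that case, $v$ has density at most $e^\Gamma$ for $\Gamma=4\theta d$. This $\Gamma$ meets the conditions of Theorem 5 when $d$ and $\kappa$ are large.

With probability at least $0.79$ over $M$, the density bound holds and the conditional success probability is at least $1/2$. Projecting the outputs onto $H$ and normalizing can only increase their overlap with $v$. Theorems 5 and 4 now give

$$\frac{cd}{\theta}\le I(\Pi;P,Q\mid v,M)\le I(\Pi;A,B\mid v,M)\le\Big(\frac{\varepsilon^2n'^2}{d}+1\Big)\log^Kd .$$

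For large $d$, this implies $n\ge d\,\theta^{-1/2}/(\varepsilon\log^Kd)$. Substituting the value of $\theta$ proves Theorem 2. □
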